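\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1.25in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bem}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A Derivative-Free Gauss-Newton Method\\ for Arbitrary Multiplicative Noise}
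\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much relative error in the individual residuals a derivative-free least-squares method can tolerate, when the errors may be biased or adversarial. The answer is any level $\sigma<1$, whatever the dimension and conditioning. Our method, Sign-GN, builds linear models from the signs of the residuals and uses an ellipsoidal trust region. For affine residuals in $n$ variables, $\bigO(n\log(1/\epsilon))$ evaluations either reduce the residual to relative size $\epsilon$ or minimize its norm up to a factor arbitrarily close to $(1+\sigma^2)/(1-\sigma^2)$. Both the factor and the order of the evaluation count are optimal. For zero-residual problems the signs alone suffice, and we prove local linear convergence for nonlinear residuals. By contrast, DFO-GN, like every deterministic method that uses residuals only through their inner products, can need a number of evaluations superpolynomial in $n$ at any fixed $\sigma>0$.
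\end{abstract}

\section{Introduction}
Model-based derivative-free methods for least squares gain their efficiency from modelling each residual separately. In the DFO-GN method of Cartis and Roberts \cite{CR}, the models are linear and interpolate at $n+1$ points. For affine residuals, $n+1$ exact evaluations therefore determine the whole problem.

Cartis and Roberts also test their method with each residual multiplied by an independent random factor near one, and mention uniform and biased variants of their noise models. They find that the least-squares solvers suffer much less than a solver which sees only the objective. Relative errors of this kind also arise whenever a code reports its residuals to a few significant digits.

It is natural to ask how far this robustness can go: \emph{how much relative error in the residuals can be tolerated, and at what cost in accuracy and evaluations?} Two obstacles suggest that the answer is very little. Errors of relative size $\sigma$ can swamp all singular values of the Jacobian $J$ below $\sigma\|J\|$. Moreover, biased errors at $n$ interpolation points can add coherently, to a model error of order $\sigma\sqrt n\,\|J\|$, and averaging does not remove a bias.

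{\bf Summary of contributions.} We show that neither obstacle is intrinsic. In this summary $\sigma\in(0,1)$ is fixed, upper bounds hold with high probability, and we suppress a term $\log(m\log(1/\epsilon))$ added to $n$, where $m$ is the number of residuals.
\begin{itemize}
\item For affine residuals, a new method, Sign-GN, uses $\bigO(n\log(1/\epsilon))$ evaluations to reach relative accuracy $\epsilon$, or to minimize the residual norm up to any fixed factor larger than
\begin{equation}\label{eq_Phi}
\Phi_\sigma:=\frac{1+\sigma^2}{1-\sigma^2}
\end{equation}
(Theorem~\ref{thm_measured}). No method can improve the factor or the order of the count (Theorems~\ref{thm_factor} and~\ref{thm_evals}).
\item For zero-residual problems, no bound on the noise is needed as long as it preserves signs. Every $\bigO(n)$ evaluations reduce the error bound by a constant factor, globally for affine residuals and locally for nonlinear ones (Theorems~\ref{thm_inherited} and~\ref{thm_local}).
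\item DFO-GN has no such guarantee. With enough residuals, it can fail to reduce the objective by $1\%$ in $\exp(\Omega(n^{1/3}))$ evaluations, on an affine zero-residual problem of condition number $\bigO(\sqrt n)$. This holds for every deterministic method that is invariant under rotations of the residual space (Theorem~\ref{thm_invariant}).
\end{itemize}

{\bf Relevant existing literature.} The solver DFO-LS \cite{DFOLS} adds averaging, regression and restarts to DFO-GN. Analyses of stochastic trust-region methods \cite{CMS,LR} require estimates that can be made increasingly accurate, typically by resampling. For arbitrary errors of size $\epsilon_f$ in the objective $f$, Chaudhry, Scheinberg and Sun \cite{CSS} reach gradient norms of order $\sqrt{n\epsilon_f}$. In our setting $\epsilon_f$ is about $2\sigma f$, while $\|\nabla f\|^2\le2\|J\|^2f$, so such a bound is informative only for $\sigma=\bigO(1/n)$. Singer and Vondr\'ak \cite{SV} prove impossibility results for convex optimization with relative errors in the objective alone. We know of no earlier least-squares guarantee with a cost linear in $n$ at every noise level below one.

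Solving equations from signs is the aim of multivariate bisection. Existing schemes subdivide a box into $2^n$ pieces \cite{LG}, or rely on structure such as monotonicity \cite{HLS,AGZG}. Bei, Chen and Zhang \cite{BCZ} note that an unknown linear program is efficiently solvable if every violated constraint is reported. Thus for consistent linear systems, our contribution is the count that is linear in $n$, and not polynomial solvability itself.

{\bf Further details of contributions.} Multiplicative noise cannot change a sign, and the signs of an affine function at random points give an unbiased estimate of its coefficients up to scale. This is the estimator of one-bit compressed sensing \cite{PV}. We show that $\bigO(n)$ points, shared by all residuals, estimate the whole row-scaled Jacobian in operator norm. The proof uses the Brascamp--Lieb inequality to show that a weighted sign vector is subgaussian. The related bounds in \cite{BK,ZV} require a well-conditioned covariance, which we do not have. The noise then enters only through one weight per residual, which explains why its effect in \eqref{eq_Phi} is of second order. Ill-conditioning is removed by repeated preconditioning with inaccurate models, an idea found in the ellipsoid method \cite{NY} and in Rump's method for matrix inversion \cite{Rump}.

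{\bf Structure of paper.} Section~\ref{sec_algo} describes Sign-GN, and Section~\ref{sec_conv} analyses it. Section~\ref{sec_lower} contains the lower bounds and the comparison with DFO-GN, and Section~\ref{sec_end} lists what remains open. Three technical lemmas are proved in the appendices.

\section{Sign-GN Algorithm}\label{sec_algo}
We consider
\begin{equation}
\min_{x\in\R^n}f(x):=\tfrac12\|r(x)\|^2,\qquad r:\R^n\to\R^m .
\end{equation}
Norms are Euclidean or spectral, $\cond$ is the ratio of the extreme singular values, and $\sgn$ acts componentwise. The letters $c$ and $C$ denote positive absolute constants.

\begin{assumption}\label{ass_noise}
An evaluation at $y$ returns $\tilde r_i(y)=\theta_ir_i(y)$ for $i=1,\dots,m$, with $\theta_i>0$. The multipliers may depend in any way on the problem, on $y$ and on the history of the run.
\end{assumption}

This assumption is in force throughout. The noise has \emph{level} $\sigma\in[0,1)$ if, in addition, $|\theta_i-1|\le\sigma$ always.

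\subsection{Linear Residual Models}
At iteration $k$ we have a point $x_k$ and a nonsingular matrix $V_k\in\R^{n\times n}$. We draw $p_k$ independent standard Gaussian vectors $z_t=(\zeta_t,\bar z_t)\in\R\times\R^n$ and evaluate at
\begin{equation}\label{eq_points}
y_t=x_k+V_k\bar z_t/\zeta_t,\qquad t=1,\dots,p_k .
\end{equation}
If $r$ is affine with Jacobian $J$, then
\begin{equation}
\zeta_t\,r(y_t)=A_kz_t,\qquad\text{where}\quad A_k:=\begin{bmatrix}r(x_k)&JV_k\end{bmatrix}.
\end{equation}
Write $a_{k,i}^\top$ for the rows of $A_k$. For $a\ne0$ we have $\E[\sgn(a^\top z)z]=\sqrt{2/\pi}\,a/\|a\|$, so the rows of
\begin{equation}\label{eq_U}
U_k:=\frac{\sqrt{\pi/2}}{p_k}\sum_{t=1}^{p_k}\sgn\big(\zeta_t\tilde r(y_t)\big)z_t^\top
\end{equation}
estimate the unit vectors $a_{k,i}/\|a_{k,i}\|$. Given weights $W_k=\diag(w_{k,i})$, specified below, our model is
\begin{equation}\label{eq_model}
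\bem_k(s):=c_k+B_ks,\qquad\hat A_k=\begin{bmatrix}c_k&B_k\end{bmatrix}:=\frac{W_kU_k}{\|W_kU_k\|}.
\end{equation}
It approximates $r(x_k+V_ks)$ up to an unknown positive scaling of each component.

\subsection{Trust Region Framework}
The trust region is the ellipsoid $E_k:=\{x_k+V_ks:\|s\|\le1\}$, which will always contain a minimizer. We take the Gauss-Newton step
\begin{equation}\label{eq_step}
s_k\in\argmin_{\|s\|\le1}\|\bem_k(s)\|,\qquad x_{k+1}=x_k+V_ks_k .
\end{equation}
We then shrink the ellipsoid in the directions where the model varies quickly, and enlarge it in the others. For a parameter $\rho\in(0,1)$, we set
\begin{equation}\label{eq_update}
V_{k+1}=V_kM_k,\qquad M_k:=\Big(\frac18I+\frac1{2\rho^2}B_k^\top B_k\Big)^{-1/2},\qquad T_k:=\begin{bmatrix}1&0\\s_k&M_k\end{bmatrix}.
\end{equation}
For affine residuals, $A_{k+1}=A_kT_k$. Since $\|B_k\|\le1$ and $\|s_k\|\le1$, we have
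\begin{equation}\label{eq_norms}
\|B_kM_k\|\le\sqrt2\rho,\qquad\|M_k^{-1}\|\le1/\rho,\qquad\|T_k\|\le4,\qquad\|T_k^{-1}\|\le2/\rho .
\end{equation}

There are two choices of weights. \emph{Measured weights} use the noisy magnitudes:
\begin{equation}\label{eq_measured}
w_{k,i}=\frac{\sqrt{\pi/2}}{p_k}\sum_{t=1}^{p_k}|\zeta_t\tilde r_i(y_t)|.
\end{equation}
\emph{Inherited weights} come from the rows $\hat a_{k,i}^\top$ of the previous model:
\begin{equation}\label{eq_inherited}
w_{0,i}=1,\qquad w_{k+1,i}=\|T_k^\top\hat a_{k,i}\|.
\end{equation}
With inherited weights, the method reads nothing but signs.

\subsection{Geometry Considerations}
The following property of the sample plays the part of $\Lambda$-poisedness.

\begin{definition}[Sign-poised]
Let $A\in\R^{m\times d}$ have nonzero rows $a_i^\top$, and let $u_i^\top$ be the rows of $U:=\sqrt{\pi/2}\,p^{-1}\sum_t\sgn(Az_t)z_t^\top$. The vectors $z_1,\dots,z_p$ are \emph{$\delta$-sign-poised for $A$} if
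\begin{equation}\label{eq_poised}
\big\|\diag(\|a_i\|)U-A\big\|\le\delta\|A\|\qquad\text{and}\qquad\max_i\big\|u_i-a_i/\|a_i\|\big\|\le\delta .
\end{equation}
\end{definition}

The second condition implies the first only with $\delta\sqrt d$ in place of $\delta$. Relying on it alone would therefore require of order $n^2$ points per iteration.

\subsection{Full Algorithm Specification}
The method is given in Algorithm~\ref{alg}. For a noise level $\sigma$, a tolerance $\tau\in(0,1]$ and a failure probability $\beta\in(0,1)$, its parameters are
\begin{equation}\label{eq_params}
\begin{gathered}
\chi=2\,\frac{1+\sigma}{1-\sigma},\qquad\rho=\frac1{128\chi},\qquad\eta=\frac\rho{4\chi},\qquad\delta=\frac{\tau\eta}{32\chi^3},\\
p_k=\Big\lceil C_0\delta^{-2}\Big(n+\log\frac{m(k+2)}\beta\Big)\Big\rceil,
\end{gathered}
\end{equation}
where $C_0$ is an absolute constant. With inherited weights we put $\sigma=0$ and $\tau=1$ in \eqref{eq_params}, whatever the actual noise.

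\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Require Point $x_0$, radius $\Delta_0>0$, a choice of weights, and parameters \eqref{eq_params}.
\State Set $V_0=\Delta_0I$.
\For{$k=0,1,2,\dots$}
\State Draw new vectors $z_t$, evaluate at the points \eqref{eq_points} and form $U_k$ by \eqref{eq_U}.
\State Form the model \eqref{eq_model}, with weights \eqref{eq_measured} or \eqref{eq_inherited}.
\State Compute $s_k$ and $x_{k+1}$ by \eqref{eq_step}.
\State If $\|\bem_k(s_k)\|>\eta$, \textbf{stop} and return $x_{k+1}$.
\State Compute $V_{k+1}$ by \eqref{eq_update}.
\EndFor
\end{algorithmic}
\caption{Sign-GN: Gauss-Newton with sign-based models.}\label{alg}
\end{algorithm}

\begin{remark}
The multipliers in the reported experiments of \cite{CR} are Gaussian with mean $1$ and standard deviation $10^{-2}$. Each violates Assumption~\ref{ass_noise} with probability less than $e^{-5000}$.
\end{remark}

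\section{Convergence and complexity results}\label{sec_conv}
We first show that the models are accurate. We then treat affine residuals, and deduce the nonlinear result from the affine one.

\begin{assumption}\label{ass_affine}
The map $r$ is affine with Jacobian $J$, no $r_i$ is identically zero, and $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le\Delta_0$. In addition, either
\begin{itemize}
\item[(a)] the weights are measured and the noise has level $\sigma$; or
\item[(b)] the weights are inherited and $r(x^*)=0$.
\end{itemize}
\end{assumption}

\subsection{Sign Models are Accurate}
\begin{lemma}\label{lem_poised}
Let $A\in\R^{m\times d}$ have nonzero rows, and let $\delta,\beta'\in(0,1)$. If $p\ge C\delta^{-2}(d+\log(m/\beta'))$, then $p$ independent standard Gaussian vectors are $\delta$-sign-poised for $A$ with probability at least $1-\beta'$.
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app_poised}.
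\end{proof}

Define the diagonal matrices
\[
S_k:=\diag(w_{k,i}/\|a_{k,i}\|),\qquad D_k:=S_k/\|W_kU_k\|,
\]
which are not known to the algorithm. We call iteration $k$ \emph{well-poised} if its sample is $\delta$-sign-poised for $A_k$ in case (a), and for $S_kA_k$ in case (b). In each case this matrix is determined before the sample is drawn, and its matrix $U$ equals $U_k$ regardless of the noise. For $C_0$ large enough, Lemma~\ref{lem_poised} bounds the conditional probability that iteration $k$ is not well-poised by $\beta/(k+2)^2$. Hence
\begin{equation}\label{eq_all}
\Prob(\text{every iteration performed is well-poised})\ge1-\beta .
\end{equation}

\begin{lemma}\label{lem_model}
Suppose Assumption~\ref{ass_affine} holds and iteration $k$ is well-poised. Let $\xi:=2\chi\delta$, so that $\xi\le\eta/64$. Then $\|\hat A_k-D_kA_k\|\le\xi$, and so
\begin{equation}\label{eq_model_error}
\|\bem_k(s)-D_k\,r(x_k+V_ks)\|\le2\xi\qquad\text{for }\|s\|\le1 .
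\end{equation}
In case (a), we also have $\cond(D_k)\le\frac{(1+\sigma)(1+\delta)}{(1-\sigma)(1-\delta)}\le\chi$.
\end{lemma}
\begin{proof}
In case (a), the value of \eqref{eq_measured} without noise is $u_{k,i}^\top a_{k,i}$, where $u_{k,i}^\top$ is row $i$ of $U_k$. By \eqref{eq_poised}, this lies between $(1-\delta)\|a_{k,i}\|$ and $(1+\delta)\|a_{k,i}\|$. The noise multiplies it by a factor in $[1-\sigma,1+\sigma]$, which gives the bound on $\cond(D_k)=\cond(S_k)$. Since $W_k=S_k\diag(\|a_{k,i}\|)$, we get
\[
\|W_kU_k-S_kA_k\|\le\delta\|S_k\|\,\|A_k\|\le\chi\delta\|S_kA_k\|.
\]
In case (b), the left-hand side is at most $\delta\|S_kA_k\|$ directly by \eqref{eq_poised}. In both cases $\|W_kU_k\|\ge\frac12\|S_kA_k\|$, and dividing by $\|W_kU_k\|$ gives the first claim. Multiplying by the vector $(1,s)$ gives \eqref{eq_model_error}.
\end{proof}

\subsection{Global Convergence for Affine Residuals}
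The next two lemmas describe an iteration that continues and an iteration that stops. In both proofs we write $x^*=x_k+V_ks^*$, with $\|s^*\|\le1$.

\begin{lemma}\label{lem_continue}
Suppose Assumption~\ref{ass_affine} holds, $x^*\in E_k$ and iteration $k$ is well-poised. In case (b), the algorithm does not stop at this iteration. In either case, if it does not stop, then
\[
x^*\in E_{k+1}\qquad\text{and}\qquad\|D_kA_{k+1}\|\le3\rho .
\]
\end{lemma}
\begin{proof}
In case (b), \eqref{eq_model_error} gives $\|\bem_k(s_k)\|\le\|\bem_k(s^*)\|\le2\xi\le\eta$. So the algorithm does not stop, and $\|B_k(s^*-s_k)\|\le4\xi\le\rho$.

In case (a), suppose $\|\bem_k(s_k)\|\le\eta$. Since $\|r(x^*)\|\le\|r(x_{k+1})\|$ and $\cond(D_k)\le\chi$,
\[
\|\bem_k(s^*)\|\le\chi\|D_kr(x_{k+1})\|+2\xi\le\chi(\eta+2\xi)+2\xi .
\]
Thus again $\|B_k(s^*-s_k)\|\le(\chi+1)(\eta+2\xi)\le4\chi\eta=\rho$.

In both cases $x^*-x_{k+1}=V_{k+1}M_k^{-1}(s^*-s_k)$, and
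\[
\|M_k^{-1}(s^*-s_k)\|^2=\frac{\|s^*-s_k\|^2}8+\frac{\|B_k(s^*-s_k)\|^2}{2\rho^2}\le1 .
\]
Finally, $\hat A_kT_k=[\,\bem_k(s_k)\;\;B_kM_k\,]$ has norm at most $(\eta^2+2\rho^2)^{1/2}\le2\rho$. Hence $\|D_kA_{k+1}\|\le2\rho+\xi\|T_k\|\le3\rho$.
\end{proof}

\begin{lemma}\label{lem_stop}
Suppose Assumption~\ref{ass_affine}(a) holds, $x^*\in E_k$ and iteration $k$ is well-poised. If the algorithm stops at this iteration, then $\|r(x_{k+1})\|\le(1+\tau)\Phi_\sigma\|r(x^*)\|$.
\end{lemma}
\begin{proof}
Let $q:=D_k^{-1}\bem_k(s_k)$ and $q^*:=D_k^{-1}\bem_k(s^*)$. The stopping test gives $\|q\|>\eta/\|D_k\|$. By \eqref{eq_model_error},
\begin{equation}\label{eq_omega}
\max\{\|q-r(x_{k+1})\|,\|q^*-r(x^*)\|\}\le2\xi\|D_k^{-1}\|\le\omega\|q\|,\qquad\omega:=\frac{2\xi\chi}\eta=\frac\tau{8\chi}.
\end{equation}
Since $s_k$ minimizes $\|\bem_k\|^2$ over a convex set containing $s^*$, we have $\bem_k(s_k)^\top(\bem_k(s^*)-\bem_k(s_k))\ge0$. That is,
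\[
q^\top D_k^2q\le q^\top D_k^2q^*\le\|D_k^2q\|\,\|q^*\|.
\]
The Kantorovich inequality \cite[Section 7.4]{HJ} states that $q^\top Hq\ge\frac{2\sqrt h}{1+h}\|q\|\|Hq\|$ when $H$ is positive definite with condition number $h$. With $H=D_k^2$, it gives $\|q\|\le\Phi'\|q^*\|$, where
\[
\Phi':=\frac{\cond(D_k)+\cond(D_k)^{-1}}2\le\min\Big\{\chi,\ \frac{1+\delta}{1-\delta}\,\Phi_\sigma\Big\}
\]
by Lemma~\ref{lem_model}. Combining this with \eqref{eq_omega}, we obtain
\[
\|r(x_{k+1})\|\le\frac{(1+\omega)\Phi'}{1-\omega\Phi'}\|r(x^*)\|\le\frac{1+\tau/16}{1-\tau/8}\cdot\frac{1+\delta}{1-\delta}\,\Phi_\sigma\|r(x^*)\|.
\]
The result follows because $\delta\le\tau/100$.
\end{proof}

Our first main result needs no rank or conditioning assumption.

\begin{theorem}\label{thm_measured}
Suppose Assumption~\ref{ass_affine}(a) holds. Let $\hat x$ be the last iterate when Algorithm~\ref{alg} is run until it stops or has completed $K$ iterations. With probability at least $1-\beta$,
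\begin{equation}\label{eq_main}
\|r(\hat x)\|\le\max\big\{(1+\tau)\Phi_\sigma\|r(x^*)\|,\ 32^{-K}\|A_0\|\big\},\qquad A_0=\begin{bmatrix}r(x_0)&\Delta_0J\end{bmatrix}.
\end{equation}
\end{theorem}
\begin{proof}
We work on the event in \eqref{eq_all}. By Lemma~\ref{lem_continue}, $x^*\in E_k$ at every iteration. If the algorithm stops, Lemma~\ref{lem_stop} applies. At any other iteration, $\|D_kA_{k+1}\|\le3\rho$ and $\|D_kA_k\|\ge1-\xi\ge3/4$, so
\[
\|A_{k+1}\|\le4\rho\cond(D_k)\|A_k\|\le\|A_k\|/32 .
\]
Since $\|r(x_K)\|\le\|A_K\|$, this proves \eqref{eq_main}.
\end{proof}

\begin{remark}
A value of $f$ may be wrong by a relative amount of about $2\sigma$, but $\Phi_\sigma^2=1+4\sigma^2+\bigO(\sigma^4)$. With $1\%$ noise, the minimum of $f$ can thus be approached to about $0.04\%$, however biased the errors are.
\end{remark}

With inherited weights, scaling the $r_i$ by positive constants does not change the run. The relevant condition number is therefore that of the row-normalized Jacobian.

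\begin{theorem}\label{thm_inherited}
Suppose Assumption~\ref{ass_affine}(b) holds and $J$ has full column rank. Let $\kappa$ be the condition number of $J$ after its rows are scaled to unit length. If iterations $0,\dots,k-1$ are well-poised, then the algorithm has not stopped, $x^*\in E_k$, and
\begin{equation}\label{eq_rate}
\|x_k-x^*\|\le\|V_k\|\le3\kappa\,32^{-k}\Delta_0 .
\end{equation}
In particular, \eqref{eq_rate} holds for all $k$ with probability at least $1-\beta$.
\end{theorem}
\begin{proof}
We may assume that $J$ has unit rows and that $k\ge1$. By Lemma~\ref{lem_continue}, only the bound on $\|V_k\|$ remains to be shown. Here $\cond(D_j)$ may grow with $j$, so we show instead that every diagonal entry of $D_j$ grows geometrically.

Let $j<k$, and let $d_i$ be the diagonal entries of $D_j$. The second condition in \eqref{eq_poised} gives $\|\hat a_{j,i}-d_ia_{j,i}\|\le\delta d_i\|a_{j,i}\|$. Since $a_{j+1,i}=T_j^\top a_{j,i}$, it follows from \eqref{eq_norms} that
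\[
\big|w_{j+1,i}-d_i\|a_{j+1,i}\|\big|\le\delta\cond(T_j)\,d_i\|a_{j+1,i}\|\le\tfrac14d_i\|a_{j+1,i}\|.
\]
Thus $\frac34D_j\preceq S_{j+1}\preceq\frac54D_j$. If also $j+1<k$, then \eqref{eq_poised} and Lemma~\ref{lem_continue} give
\[
\|W_{j+1}U_{j+1}\|\le(1+\delta)\|S_{j+1}A_{j+1}\|\le(1+\delta)\tfrac54\cdot3\rho\le4\rho .
\]
As $\rho=2^{-8}$, we conclude that $D_{j+1}\succeq32D_j$. Therefore
\[
\|D_0A_k\|\le32^{-(k-1)}\|D_{k-1}A_k\|\le32^{-k}.
\]
The rows of $A_0$ have lengths in $[\Delta_0,\sqrt2\Delta_0]$, so $\cond(D_0)\le\sqrt2$. Also $\|D_0A_0\|\ge1-\xi$ and $\|A_0\|\le\sqrt2\|J\|\Delta_0$. Together these give $\|JV_k\|\le\|A_k\|\le3\cdot32^{-k}\|J\|\Delta_0$, and \eqref{eq_rate} follows.
\end{proof}

\subsection{Worst-Case Complexity}
Summing the sample sizes $p_k$ gives the following counts.

\begin{corollary}\label{cor_count}
Let $\epsilon\in(0,1/2]$. Each of the following holds with probability at least $1-\beta$.
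\begin{itemize}
\item[(a)] In the setting of Theorem~\ref{thm_measured}, Algorithm~\ref{alg} finds a point $\hat x$ with $\|r(\hat x)\|\le\max\{(1+\tau)\Phi_\sigma\|r(x^*)\|,\epsilon\|A_0\|\}$ using
\[
\bigO\Big(\tau^{-2}(1-\sigma)^{-10}\big(n+\log(mK/\beta)\big)K\Big)\text{ evaluations},\qquad K=\lceil\log_{32}(1/\epsilon)\rceil .
\]
\item[(b)] In the setting of Theorem~\ref{thm_inherited}, it finds a point $\hat x$ with $\|\hat x-x^*\|\le\epsilon\Delta_0$ from the signs of
\[
\bigO\Big(\big(n+\log(mK/\beta)\big)K\Big)\text{ evaluations},\qquad K=\lceil\log_{32}(3\kappa/\epsilon)\rceil .
\]
\end{itemize}
\end{corollary}

\subsection{Local Convergence for Nonlinear Residuals}
\begin{assumption}\label{ass_smooth}
We have $r(x^*)=0$, and the Jacobian at $x^*$ has full column rank and nonzero rows. After each $r_i$ is scaled so that $\|\nabla r_i(x^*)\|=1$, this Jacobian has condition number $\kappa$, and each $\nabla r_i$ is $L$-Lipschitz on the ball of radius $2/L$ about $x^*$.
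\end{assumption}

\begin{theorem}\label{thm_local}
Suppose Assumption~\ref{ass_smooth} holds, the weights are inherited, and
\begin{equation}\label{eq_radius}
\|x_0-x^*\|\le\Delta_0\le\frac{\beta^2}{576\,(n+1)\,m\,p_0^2\,\kappa^2L}.
\end{equation}
Then, with probability at least $1-2\beta$, the algorithm never stops and \eqref{eq_rate} holds for all $k$. The evaluation count of Corollary~\ref{cor_count}(b) therefore applies.
\end{theorem}
\begin{proof}
Let $\ell_i(y):=\nabla r_i(x^*)^\top(y-x^*)$, and run the algorithm on $r$ and on $\ell$ with the same Gaussian vectors. The runs coincide until some $r_i$ and $\ell_i$ differ in sign at a sample point. They have the same sign at $y$ if
\begin{equation}\label{eq_agree}
|\ell_i(y)|>\tfrac L2\|y-x^*\|^2,
\end{equation}
because this forces $\|y-x^*\|<2/L$, and the right-hand side then bounds $|r_i(y)-\ell_i(y)|$.

Consider the run on $\ell$, and condition on a history in which iterations $0,\dots,k-1$ are well-poised. By \eqref{eq_norms}, $\|a_{k,i}\|\ge\|V_k^{-1}\|^{-1}\ge2^{-8k}\Delta_0$. With \eqref{eq_rate}, this gives
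\[
L\|V_k\|^2/\|a_{k,i}\|\le\nu_k:=9\kappa^2L\Delta_0\,4^{-k}.
\]
Let $y$ be the point generated by $z=(\zeta,\bar z)$, and put $\alpha_0:=|\zeta|/\|z\|$ and $\alpha_i:=|a_{k,i}^\top z|/(\|a_{k,i}\|\|z\|)$. Then $|\ell_i(y)|=\|a_{k,i}\|\alpha_i/\alpha_0$. Since $x^*\in E_k$, we also have $\|y-x^*\|\le\sqrt2\|V_k\|/\alpha_0$. So \eqref{eq_agree} holds whenever $\alpha_0\alpha_i>\nu_k$.

Each $\alpha_i$ is the absolute value of a coordinate of a uniform unit vector in $\R^{n+1}$, so $\Prob(\alpha_i\le t)\le t\sqrt{n+1}$. Take $t=\sqrt{m\nu_k}$ for $i=0$ and $t=\sqrt{\nu_k/m}$ for $i\ge1$. Then \eqref{eq_agree} fails at $y$ for some $i$ with probability at most $2\sqrt{(n+1)m\nu_k}$. Since $p_k\le(k+1)p_0$, the sum over all sample points is at most
\[
6\kappa p_0\sqrt{(n+1)mL\Delta_0}\,\sum_{k\ge0}(k+1)2^{-k}\le\beta .
\]
The result follows from \eqref{eq_all} and Theorem~\ref{thm_inherited}.
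\end{proof}

\section{Lower Bounds}\label{sec_lower}
All problems in this section are affine, and $\sigma\in(0,1)$. In the first two subsections, methods may be randomized and may evaluate anywhere in $\R^n$.

\subsection{Attainable Accuracy}
\begin{theorem}\label{thm_factor}
For any method, however many evaluations it uses, there are a problem and noise of level $\sigma$ for which its output satisfies $\|r(\hat x)\|\ge\Phi_\sigma\|r(x^*)\|>0$ with probability at least $1/2$.
\end{theorem}
\begin{proof}
Let $a=1/(1+\sigma)$ and $b=1/(1-\sigma)$. The two problems $(a(x-1),b(x+1))$ and $(b(x-1),a(x+1))$ on $\R$ can both be reported as $(x-1,x+1)$, so $\hat x$ has the same law for both. Each has smallest residual norm $2ab/\sqrt{a^2+b^2}$. The residual norm is at least $\sqrt{a^2+b^2}$ on $x\ge0$ for the first problem, and on $x\le0$ for the second. One of these half-lines contains $\hat x$ with probability at least $1/2$, and $(a^2+b^2)/(2ab)=\Phi_\sigma$.
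\end{proof}

\subsection{Evaluation Counts}
We next hide a well-conditioned problem underneath a much larger linear function $a^\top x$. To see the hidden problem in a new direction, a method must first cancel $a^\top x$ to many digits, and each evaluation supplies only a few.

\begin{lemma}\label{lem_mask}
Let $a\in\R^n$ be standard Gaussian, let $Q$ be an independent uniformly distributed orthogonal matrix, and let $0<\mu<\sigma/3$. Suppose $M$ components of $r$ have the form
\begin{equation}\label{eq_masked}
a^\top x+\mu(g_i^\top Qx-b_i),
\end{equation}
with $g_i$ and $b_i$ known and $\|g_i\|\le1$, and the other components are known functions. There is noise of level $\sigma$ with the following property. If $\lambda\in(0,1]$, $\lambda^2n\ge40$, and a method returns $\hat x$ after at most
\[
c\lambda^2n\,\frac{\log(\sigma/(3\mu))}{\log(2M/\sigma)}
\]
evaluations, then $\Prob(|g^\top Q\hat x|>\lambda\|\hat x\|)\le1/20$ for each fixed unit vector $g$.
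\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app_mask}.
\end{proof}

\begin{theorem}\label{thm_evals}
Let $\Gamma\ge1$, $n\ge C\Gamma^2$, $\kappa\ge(n/\sigma)^C$ and $x_0=0$, and consider a method that uses at most $N$ evaluations.
\begin{itemize}
\item[(a)] If $N\le c\,\Gamma^{-2}n\log\kappa/\log(2/\sigma)$, there are a problem with $m=n+2$, $\cond(J)\le\kappa$ and $\|x^*\|\le\Delta_0:=2$, and noise of level $\sigma$, such that with probability at least $1/2$,
\[
\|r(\hat x)\|>\max\{\Gamma\|r(x^*)\|,\ \|A_0\|/\kappa\}.
\]
\item[(b)] If $N\le c\,n\log\kappa/\log(2n/\sigma)$, there are a zero-residual problem with $m=n$ and $\|x^*\|\le101$, and noise of level $\sigma$, such that $\|r(\hat x)\|>\frac12\|r(x_0)\|$ with probability at least $1/2$. Its condition number is at most $\kappa$, with or without row normalization.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\mu=\kappa^{-1/4}$, so that $\log(\sigma/(3\mu))\ge\frac18\log\kappa$. Let $\one$ be the vector of ones, fix a unit vector $e\perp\one$, and put $h=Q^\top e$ and $h'=Q^\top\one/\sqrt n$. In each part we show that the random problem has the required properties with probability at least $4/5$, while it has them and the method succeeds with probability at most $1/10$. Averaging over $(a,Q)$ then gives the required problem.

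(a) Take
\[
r(x)=\big(a^\top x,\ \ a^\top x+\mu(h^\top x-1),\ \ \mu^2x\big),
\]
so that $M=2$. Let $h_\perp$ be the component of $h$ orthogonal to $a$. By Markov's inequality, $\|a\|\le5\sqrt n$ and $\|h_\perp\|\ge1/2$ with probability at least $4/5$. The point $h_\perp/\|h_\perp\|^2$ then shows that $\|r(x^*)\|\le2\mu^2$, and so $\|x^*\|\le2$. Also $\|J\|\le12\sqrt n$, which gives $\cond(J)\le12\sqrt n/\mu^2\le\kappa$ and $\|A_0\|/\kappa\le2\mu^2$.

Success therefore requires $\|r(\hat x)\|\le2\Gamma\mu^2$. This implies $\|\hat x\|\le2\Gamma$ and $h^\top\hat x\ge1-4\Gamma\mu>1/2$. By Lemma~\ref{lem_mask} with $g=e$ and $\lambda=1/(4\Gamma)$, it has probability at most $1/20$.

(b) Take $r(x)=(a^\top x)\one+\mu(Qx-e)$, so that $M=n$. By the Sherman--Morrison formula,
\[
J^{-1}=\frac1\mu\Big(I-\frac{h'a^\top}{\vartheta}\Big)Q^\top,\qquad x^*=h-\frac{a^\top h}{\vartheta}\,h',\qquad\vartheta:=a^\top h'+\frac\mu{\sqrt n}.
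\]
With probability at least $4/5$ we have $\|a\|\le5\sqrt n$, $|a^\top h|\le5$ and $|\vartheta|\ge1/20$. Then $\|x^*\|\le101$ and $\cond(J)\le606\,n^{3/2}/\mu\le\kappa/2$. The row lengths of $J$ lie within $\mu$ of $\|a\|\ge1/20-\mu$, so normalizing them at most doubles the condition number.

Suppose $\|r(\hat x)\|\le\frac12\|r(0)\|=\mu/2$, and let $P$ be the orthogonal projector onto $\one^\perp$. Then $\|PQ\hat x-e\|\le1/2$, so
\[
h^\top\hat x\ge1/2\qquad\text{and}\qquad\|\hat x\|^2\le9/4+(h'^\top\hat x)^2 .
\]
These cannot both hold if $|h^\top\hat x|$ and $|h'^\top\hat x|$ are at most $\|\hat x\|/4$. By Lemma~\ref{lem_mask} with $\lambda=1/4$, success has probability at most $1/10$.
\end{proof}

Taking $\Gamma=2\Phi_\sigma$ and $\epsilon=1/\kappa$ in part (a) shows that, for fixed $\sigma$ and $\tau$, the order $n\log(1/\epsilon)$ in Corollary~\ref{cor_count}(a) is optimal. Thus any fixed amount of multiplicative noise raises the worst-case cost of linear least squares from $n+1$ evaluations to order $n\log\kappa$. On the problems in part (b), Sign-GN halves the residual in $\bigO(\log\kappa)$ iterations from signs alone. This is within a factor $\bigO(\log n)$ of what any method can achieve, even if it also uses the magnitudes.

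\subsection{Comparison to DFO-GN}
We call a deterministic method \emph{invariant} if, for given $m$ and $n$, each point that it evaluates or returns is a function of the inner products $\tilde r(y_s)^\top\tilde r(y_t)$ of its earlier evaluations. We take its first point to be $x_0=0$.

DFO-GN is invariant. The columns of its Jacobian estimate $J_k$ are linear combinations of returned vectors, with coefficients that depend only on the points. Hence $J_k^\top\tilde r(x_k)$, $J_k^\top J_k$ and the acceptance ratio are all functions of inner products. This remains true if one adds averaging or regression, or a second-order term built from quadratic residual models as in \cite{ZCS}. Methods that use only the noisy objective are invariant as well.

As in \cite{SV}, we hide one direction from the method. The new difficulty is that the noise must vanish wherever a residual vanishes, and yet must reproduce a prescribed Gram matrix exactly.

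\begin{lemma}\label{lem_gram}
Let $N\ge2$ and $\ell:=\log(2N/\sigma)$, and suppose $\ell^3\le c\sigma^4n$. There is a Lipschitz function $\psi:\R\to\R$, depending only on $N$ and $\sigma$, with the following property. Let $z_1,\dots,z_N$ and $v$ be unit vectors in $\R^{n+1}$ with
\begin{equation}\label{eq_hidden}
\max_t\,(v^\top z_t)^2\le8\ell/(n+1).
\end{equation}
Let $g$ be standard Gaussian and $Y_t:=g^\top(I-vv^\top)z_t$. Then, on an extension of the probability space, there are random variables $Z_t$ with $|Z_t-Y_t|\le\sigma|Y_t|$ and
\begin{equation}\label{eq_kernel}
\E[Z_sZ_t]=K_{st}:=\E[\psi(g^\top z_s)\psi(g^\top z_t)]+\frac{\sigma^2}{16}\,1_{\{s=t\}} .
\end{equation}
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app_gram}.
\end{proof}

\begin{theorem}\label{thm_invariant}
Let $N\ge2$ satisfy $\log^3(2N/\sigma)\le c\sigma^4n$, and let $m=(N+n)^2$. For every invariant method, there are an affine zero-residual problem with $\cond(J)\le4\sqrt{n+1}$ and $\|x^*\|\le4\sqrt{n+1}$, and noise of level $\sigma$, such that the first $N$ points $y_t$ of the method satisfy
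\[
f(y_t)\ge0.99f(x_0)>0 .
\]
\end{theorem}
\begin{proof}
Write $(1,y_t)=l_tz_t$ with $l_t\ge1$ and $\|z_t\|=1$. Run the method by supplying the inner products $l_sl_tK_{st}$, which form a positive definite matrix and do not involve $v$. This determines $y_1,\dots,y_N$.

A uniform unit vector $v=(v_0,\bar v)$ violates \eqref{eq_hidden} with probability at most $2Ne^{-4\ell}\le1/4$. It has $|v_0|<1/(4\sqrt{n+1})$ with probability at most $1/4$. Fix $v$ for which neither happens, let $P=I-vv^\top$, and take $Z=(Z_t)$ from Lemma~\ref{lem_gram}.

The mean of an integrable random vector lies in the convex hull of its values. We apply this, with Carath\'eodory's theorem, to the pair of symmetric matrices $(ZZ^\top,Pgg^\top P)$, which lies in a space of dimension less than $m$. Repeating outcomes if necessary, we obtain $m$ outcomes $(g_i,Z^{(i)})$ and weights $\pi_i>0$ with
\[
\sum_i\pi_iZ^{(i)}Z^{(i)\top}=K\qquad\text{and}\qquad\sum_i\pi_iPg_ig_i^\top P=P .
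\]
Define
\[
r_i(x):=\sqrt{\pi_i}\,g_i^\top P(1,x),\qquad\tilde r_i(y_t):=\sqrt{\pi_i}\,l_tZ^{(i)}_t .
\]
This is noise of level $\sigma$, and it produces the inner products that we supplied. So on this problem the method generates exactly $y_1,\dots,y_N$.

We have $\|r(x)\|=\|P(1,x)\|$. Hence $r$ vanishes at $x^*=\bar v/v_0$, and $J^\top J=I-\bar v\bar v^\top$ has eigenvalues $1$ and $v_0^2$. Finally, $\|r(x_0)\|\le1$, while $\|r(y_t)\|^2\ge1-8\ell/(n+1)\ge0.99$ for $c$ small enough.
\end{proof}

For fixed $\sigma$, we may take $N=\exp(\Omega(n^{1/3}))$. Then $\log m=\bigO(n^{1/3})$, so by Corollary~\ref{cor_count}, Sign-GN halves the residual of the same problem in $\bigO(n\log n)$ evaluations. The advantage comes from using the coordinates of the residual space, in which the noise acts, and which the usual Gauss-Newton model ignores.

\section{Concluding Remarks}\label{sec_end}
Componentwise multiplicative noise has no tolerance threshold that depends on the dimension or the conditioning. For linear least squares at a fixed noise level $\sigma<1$, its price is a factor $(1+\sigma^2)/(1-\sigma^2)$ in the residual norm and a logarithmic factor in evaluations, and both are unavoidable. At a nondegenerate zero, the signs of the residuals are enough.

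Several points remain open. The constants in \eqref{eq_params} were chosen for short proofs and are far too large for practice, and we have not tested the method numerically. We do not claim the optimal dependence of the evaluation count on $\sigma$ or $\tau$. For zero-residual problems, a factor $\log n$ separates our bounds on the cost of halving the residual, and we have not determined the best dependence on $\epsilon$. The nonlinear result covers only zero residuals, and its radius \eqref{eq_radius} is smaller than Newton's by a polynomial factor. The sample points \eqref{eq_points} leave the trust region, so unrelaxable bounds would need a different design. Lastly, Theorem~\ref{thm_invariant} is asymptotic and needs many residuals, so it does not conflict with the good performance of DFO-GN on small problems with random noise. We do not know whether invariant methods can match Sign-GN when $m=\bigO(n)$.

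\appendix
\section{Proof of Lemma~\ref{lem_poised}}\label{app_poised}
It suffices to prove the first inequality in \eqref{eq_poised}, with probability $1-\beta'$, when $p\ge C\delta^{-2}(d+\log(1/\beta'))$. The second is the first applied to single rows, and a union bound over $m+1$ events completes the proof.

Assume $\|A\|=1$, and define $S(z)\in\R^m$ by $S_i(z)=\|a_i\|\sgn(a_i^\top z)$. Then $\E[S(z)z^\top]=\sqrt{2/\pi}\,A$ and $\|S(z)\|^2\le\|A\|_F^2\le d$.

\paragraph{The vector $S(z)$ is subgaussian.} We use the Brascamp--Lieb inequality \cite{BL} in Ball's normalization \cite{Ball}, written for the Gaussian measure. If $v_i$ are unit vectors and $c_i>0$ satisfy $\sum_ic_iv_iv_i^\top=I$, then for measurable $F_i\ge0$,
\[
\E\prod_iF_i(v_i^\top z)^{c_i}\le\prod_i\big(\E F_i(v_i^\top z)\big)^{c_i}.
\]
This also holds when $\sum_ic_iv_iv_i^\top\preceq I$, as we may complete the sum to $I$ using further terms with $F_i=1$. Given $u\in\R^m$, take $v_i=a_i/\|a_i\|$, $c_i=\|a_i\|^2$ and $F_i(t)=\exp(u_i\sgn(t)/\|a_i\|)$. Since $A^\top A\preceq I$, we obtain
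\begin{equation}\label{eq_subg}
\E\,e^{u^\top S(z)}\le\prod_i\cosh(u_i/\|a_i\|)^{\|a_i\|^2}\le e^{\|u\|^2/2}.
\end{equation}

\paragraph{Concentration.} A net in $\R^m$ would be too large, so we use Gaussian smoothing as in \cite{CG}. Fix a unit vector $v\in\R^d$ and $\lambda>0$. Let
\[
X(z):=(v^\top z)S(z)-\E[(v^\top z)S(z)],\qquad\Sigma:=\sum_{t=1}^pX(z_t),\qquad\Psi(g):=\log\E_ze^{\lambda g^\top X(z)}.
\]
Let $g\sim N(0,I_m/d)$ be independent of the sample, and put $F(g):=\lambda g^\top\Sigma-p\Psi(g)$. The random variable $\E_ge^{F(g)}$ has mean one, so it is at most $e^b$ with probability at least $1-e^{-b}$. For every unit vector $u$, a change of variables and Jensen's inequality give
\[
\E_ge^{F(g)}=\E_ge^{F(g+u)-d\,u^\top g-d/2}\ge\exp\big(\lambda u^\top\Sigma-p\,\E_g\Psi(g+u)-d/2\big).
\]

To bound $\E_g\Psi(g+u)$, let $G:=(g+u)^\top S(z)$. Integrating first over $g$, and using $\|S(z)\|^2\le d$ and \eqref{eq_subg}, we find $\E e^{tG}\le e^{t^2}$ for all $t$. So $H:=G\,v^\top z$ is a product of two subgaussian variables, and is subexponential with an absolute constant \cite[Section 2.7]{V}. By Jensen's inequality,
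\[
\E_g\Psi(g+u)\le\log\E e^{\lambda(H-\E H)}\le C\lambda^2\qquad\text{for }\lambda\le c .
\]
Taking the supremum over $u$, we have with probability at least $1-e^{-b}$ that
\[
\|\Sigma\|/p\le C\lambda+\frac{b+d/2}{\lambda p}.
\]
We apply this to each $v$ in a $\frac12$-net of the unit sphere with at most $5^d$ points, using $b=d\log5+\log(1/\beta')$ and $\lambda$ a small multiple of $\delta$. The norm in \eqref{eq_poised} is at most $2\sqrt{\pi/2}$ times the largest value of $\|\Sigma\|/p$ on the net, which is at most $\delta$ for $p$ as stated. \qed

\section{Proof of Lemma~\ref{lem_mask}}\label{app_mask}
\paragraph{The noise.} Let $\ell:=3\mu/\sigma<1$. The adversary keeps orthonormal vectors $v_1,\dots,v_q$, initially none, for which $a^\top v_j$ and $Qv_j$ have been disclosed. Let $W$ be their span. Known components, and evaluations at points of $W$, are reported exactly.

Any other point is $y=w+\alpha v$, with $w\in W$, $\alpha>0$ and $v\perp W$ a unit vector. Put $X:=a^\top v$. At $y$, the component \eqref{eq_masked} equals
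\[
\alpha\,(X-t_i+\mu g_i^\top Qv),
\]
where $t_i$ is determined by disclosed data. Let $t_j$ be the nearest of these numbers to $X$, taking the smallest index in a tie, and let $Y:=|X-t_j|$. The adversary discloses the \emph{symbol} consisting of $j$, the sign of $X-t_j$, and
\[
I:=\max\{-1,\lfloor\log_{1+\sigma/3}(Y/\ell)\rfloor\}.
\]
Each symbol confines $X$ to an interval.
\begin{itemize}
\item If $I\ge0$, let $\bar X:=t_j+\sgn(X-t_j)\,\ell(1+\sigma/3)^I$, and report $\alpha(\bar X-t_i)$ for each $i$. Both $|X-\bar X|$ and $\mu$ are at most $\sigma Y/3\le\sigma|X-t_i|/3$. So the ratio of the reported to the true value lies between $\frac{1-\sigma/3}{1+\sigma/3}\ge1-\sigma$ and $\frac{1+\sigma/3}{1-\sigma/3}\le1+\sigma$.
\item If $I=-1$, the interval has length at most $\ell$. The adversary discloses $X$ and $Qv$, appends $v$ to its list, and reports exact values.
\end{itemize}
All reports are functions of the disclosed data.

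\paragraph{Few directions are disclosed.} Condition on $Q$ and on the method's random choices. Given the disclosures so far, the component of $a$ in $W^\perp$ is a standard Gaussian restricted to a convex set $\mathcal K$. Marginals of log-concave densities are log-concave, so $X$ has a log-concave density.

Given also $j$ and the sign, $Y$ has a log-concave density on $[0,\infty)$, and hence a log-concave survival function. If $y_0$ is its median, then $\Prob(Y>ty_0)$ is at least $2^{-t}$ for $t\le1$ and at most $2^{-t}$ for $t\ge1$. Thus $\E|\log(Y/y_0)|\le C$, and $I$ has mean distance at most $C/\sigma$ from some integer. Comparison with a two-sided geometric law bounds its entropy by $\log(C/\sigma)$. Each symbol therefore has conditional entropy at most $C\log(2M/\sigma)$.

Let $\varphi$ be the standard normal density, and consider
\[
\Pi:=\prod_{j\le q}\varphi(a^\top v_j)\cdot(\text{Gaussian measure of }\mathcal K\text{ in }W^\perp).
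\]
Initially $\Pi=1$, and always $\Pi\le1$. Disclosing a symbol multiplies $\Pi$ by the conditional probability of that symbol, so $\log\Pi$ falls by at most $C\log(2M/\sigma)$ in expectation. Disclosing $X$ multiplies $\Pi$ by the conditional density of $X$ at its value. This density is supported on an interval of length at most $\ell$, so $\log\Pi$ rises by at least $\log(1/\ell)$ in expectation. After at most $N$ evaluations, the final number $q$ of directions therefore satisfies
\[
\E[q]\,\log(1/\ell)\le CN\log(2M/\sigma).
\]
For $c$ small enough, this gives $\E[q]\le\lambda^2n/3200$.

\paragraph{Few directions do not suffice.} Now condition on $a$ and on the method's random choices. Append to $v_1,\dots,v_q$ the normalized component of $\hat x$ orthogonal to $W$, if it is nonzero, and complete the list to an orthonormal basis by a fixed rule. Each $v_j$ is a function of $Qv_1,\dots,Qv_{j-1}$. By orthogonal invariance, $Qv_j$ is conditionally uniform on the unit sphere orthogonal to these vectors. Hence $(Qv_j)_j$ is a uniformly distributed orthonormal basis, and $\E(g^\top Qv_j)^2=1/n$.

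Let $q_0:=\lfloor\lambda^2n/40\rfloor\ge\lambda^2n/80$. If $q<q_0$, then $(g^\top Q\hat x)^2\le\|\hat x\|^2\sum_{j\le q_0}(g^\top Qv_j)^2$. Two applications of Markov's inequality give
\[
\Prob(|g^\top Q\hat x|>\lambda\|\hat x\|)\le\frac{\E[q]}{q_0}+\frac{q_0}{\lambda^2n}\le\frac1{20},
\]
as required. \qed

\section{Proof of Lemma~\ref{lem_gram}}\label{app_gram}
Let $b:=\sigma\sqrt{c_1/\ell}$, where $c_1\le1/144$ is an absolute constant chosen below, and let
\[
\psi(x):=\sgn(x)\max\{|x|-b,0\}.
\]
Put $h:=\sqrt{8\ell/(n+1)}$, $\alpha_t:=v^\top z_t$ and $w:=g^\top v$. Then $|\alpha_t|\le h$, the variable $w$ is independent of $(Y_t)$, and $g^\top z_t=Y_t+\alpha_tw$. Let $C_{st}:=\E[Y_sY_t]$. For $c$ small enough, $C_{tt}\in[1/2,1]$.

\paragraph{Matching the first term of \eqref{eq_kernel}.} Write $\psi(g^\top z_t)=Y_t+e_t+o_t$, where
\[
e_t:=\frac{\psi(Y_t+\alpha_tw)+\psi(Y_t-\alpha_tw)}2-Y_t,\qquad o_t:=\frac{\psi(Y_t+\alpha_tw)-\psi(Y_t-\alpha_tw)}2 .
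\]
The term $o_t$ is odd in $w$, satisfies $|o_t|\le h|w|$, and vanishes if $|Y_t|+h|w|\le b$. The term $e_t$ is even in $w$, odd in $Y_t$, and satisfies $|e_t|\le b$. It is not small relative to $Y_t$ near $Y_t=0$, so we replace it by a term with the same covariances.

Let $\mu_t:=\E[e_tY_t]/C_{tt}$ and $e_t':=e_t-\mu_tY_t$. Then $|\mu_t|\le2b\le\sigma/6$ and $\E[e_t'^2]\le b^2$. By parity in $w$, $e_t'$ is orthogonal to every $o_s$. It is also orthogonal to every $Y_s$, because $Y_s-(C_{st}/C_{tt})Y_t$ is centred and independent of $(Y_t,w)$.

For fixed $w$, expand $e_t'=\sum_{j\text{ odd}}\beta_{t,j}(w)H_j(Y_t/\sqrt{C_{tt}})$ in orthonormal Hermite polynomials. With $\varrho_{st}:=C_{st}/\sqrt{C_{ss}C_{tt}}$, we get
\[
\E[e_s'e_t']=\sum_{j\text{ odd}}\E[\beta_{s,j}\beta_{t,j}]\varrho_{st}^j=C_{st}G_{st},\qquad G_{st}:=\sum_{j\text{ odd}}\frac{\E[\beta_{s,j}\beta_{t,j}]\,\varrho_{st}^{j-1}}{\sqrt{C_{ss}C_{tt}}}.
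\]
By the Schur product theorem, $G$ is positive semidefinite. Also $G_{tt}\le2b^2$. Let $\gamma\sim N(0,G)$ be independent of $g$, and set
\[
Z^0_t:=(1+\mu_t+\gamma_t)Y_t+o_t .
\]
The variables $\gamma_tY_t$ have the same Gram matrix as the $e_t'$, and are also orthogonal to every $Y_s$ and $o_s$. Hence $\E[Z^0_sZ^0_t]=\E[\psi(g^\top z_s)\psi(g^\top z_t)]$.

\paragraph{Truncation.} Let $\mathcal E$ be the event that $h|w|\le\sigma b/12$ and $\max_t|\gamma_t|\le\sigma/6$. On $\mathcal E$, $o_t\ne0$ implies $|Y_t|\ge b/2$, so $|o_t|\le\sigma|Y_t|/6$. Define $Z^1:=Z^0$ on $\mathcal E$ and $Z^1:=Y$ otherwise. Then $|Z^1_t-Y_t|\le\sigma|Y_t|/2$ always. Gaussian tail bounds and $\ell^3\le c\sigma^4n$ give
\[
\Prob(\mathcal E^c)\le2\exp\Big(-\frac{c_1\ell}{2304\,c}\Big)+2N\exp\Big(-\frac\ell{144\,c_1}\Big).
\]
The fourth moments of $Z^0_t$ and $Y_t$ are bounded by an absolute constant. By the Cauchy--Schwarz inequality, $\Delta_{st}:=\E[Z^0_sZ^0_t]-\E[Z^1_sZ^1_t]$ satisfies $|\Delta_{st}|\le C\,\Prob(\mathcal E^c)^{1/2}$. Let $\lambda:=\sigma^2/16$, and recall that $e^{-\ell}=\sigma/(2N)\le1/4$. Choosing first $c_1$ and then $c$ small enough, we obtain
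\[
|\Delta_{st}|\le\lambda/(7N^2)\qquad\text{for all }s,t .
\]

\paragraph{Exact correction.} Define $\omega_t>0$ by $\omega_t^2=(\lambda+\Delta_{tt})/C_{tt}$, so that $\lambda/2\le\omega_t^2\le4\lambda$ and $\omega_t\le\sigma/2$. For centred jointly Gaussian variables, $\E|Y_sY_t|\ge\frac2\pi\sqrt{C_{ss}C_{tt}}\ge1/\pi$. So for $s\ne t$, the numbers
\[
R_{st}:=\frac{\Delta_{st}}{\omega_s\omega_t\,\E|Y_sY_t|}
\]
satisfy $|R_{st}|\le N^{-2}$.

We construct a random sign vector $\phi$, independent of $g$ and $\gamma$, as follows. Start with independent uniform signs. Select at most one pair $s<t$, each with probability $|R_{st}|$, and for that pair replace $\phi_t$ by $\sgn(R_{st})\phi_s$. Then $\E\phi_t=0$, and $\E[\phi_s\phi_t]=R_{st}$ for $s\ne t$. The variables
\[
Z_t:=Z^1_t+\omega_t\phi_t|Y_t|
\]
satisfy $|Z_t-Y_t|\le\sigma|Y_t|$ and $\E[Z_sZ_t]=\E[Z^1_sZ^1_t]+\Delta_{st}+\lambda1_{\{s=t\}}=K_{st}$. \qed

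\end{document}
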